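\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dive}{\operatorname{div}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ts}{\mathsf{t}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Relaxation of the coupled complex boundary cost for the Stokes free surface problem and a sharp perimeter threshold for its consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rabago and Notsu used the coupled complex boundary method to replace a free surface problem for the Stokes equations by the minimization of a cost $J$ which vanishes exactly at the solutions.
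We ask how small $J$ has to become along a convergent sequence of domains for the limit to be a solution.
The dimension is two or three, the data and the limit domain are smooth, and the domains differ from their limit only in a shrinking neighborhood of its free boundary.
It is shown that $J\to0$ carries no information: every smooth domain is a limit of smooth domains of the same volume with $J=O(P^{-2})\to0$, where $P$ is the area of the free boundary.
In contrast, $J=o(P^{-2})$ forces the limit to be a solution, without any uniform regularity of the approximating Lipschitz domains.
This follows from a quartic lower bound whose constant and exponent cannot be improved in general.
For Dirichlet data tracking the threshold is $P^{-1}$, while the Kohn--Vogelius cost needs no perimeter factor.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Shape optimization methods for free boundary problems produce a sequence of domains and take a small final cost as evidence that a solution has been found.
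We examine this inference for a viscous fluid which surrounds a solid body and has no surface tension.

\textit{Main Problem}.
The fluid occupies $\Omega=B\setminus\overline A\subset\R^d$, $d\in\{2,3\}$, where $\Gamma=\partial A$ is fixed and $\Sigma=\partial B$ is free.
Let $\alpha>0$, let $n$ be the outward unit normal, and write $\ts(u,p)=\alpha\partial_nu-pn$.
Given a force $f$ and a wall velocity $g$, one looks for $\Omega$ such that a solution of
\begin{equation}\label{eq:stokes}
-\alpha\Delta u+\nabla p=f,\quad \dive u=0\quad\text{in }\Omega,\qquad u=g\quad\text{on }\Gamma
\end{equation}
satisfies both
\begin{equation}\label{eq:fsp}
\ts(u,p)=0\quad\text{and}\quad u\cdot n=0\qquad\text{on }\Sigma .
\end{equation}
We then call $\Omega$ a \emph{solution}.

\textit{Known approaches}.
Let $(u_N,p_N)$ solve \eqref{eq:stokes} with $\ts=0$ on $\Sigma$.
Let $u_D$ solve \eqref{eq:stokes} with $u\cdot n=0$ and with vanishing tangential part of $\ts$, which requires $\int_\Gamma g\cdot n\,d\sigma=0$.
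The Dirichlet tracking and Kohn--Vogelius costs \cite{Kasumba,BPST} are
\[
J_D(\Omega)=\frac12\int_\Sigma(u_N\cdot n)^2\,d\sigma,\qquad
J_{KV}(\Omega)=\frac12\int_\Omega|\nabla(u_N-u_D)|^2\,dx .
\]
The coupled complex boundary method (CCBM) comes from inverse problems \cite{CGHZ}.
Rabago applied it to the Bernoulli problem and examined the lack of coercivity of its shape Hessian \cite{Rabago}.
For the present problem, Rabago and Notsu \cite{RN} solve \eqref{eq:stokes} for a complex pair $(u,p)=(u_r+iu_i,p_r+ip_i)$ with
\begin{equation}\label{eq:ccbm}
\ts(u,p)+i(u\cdot n)n=0\qquad\text{on }\Sigma,
\end{equation}
and minimize
\[
J(\Omega)=\frac12\int_\Omega\big(|u_i|^2+|p_i|^2\big)\,dx .
\]
They compute the shape gradient and report experiments in which $J$ is more robust than $J_D$.
They leave the existence of minimizers aside.
Each of the three costs vanishes precisely at the solutions.

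Rough boundaries are known to change boundary conditions.
Oscillations multiply a scalar Robin coefficient by the local ratio of areas, and can turn a Robin condition into a Dirichlet condition \cite{DD,CFP}.
They can turn slip into adherence \cite{CFS} or into a friction law \cite{BFN}.
A relaxation of a drag minimization problem with a Navier condition is given in \cite{BCGN}.
Our constructions use the averaging mechanism of \cite{DD,CFP}.
We know of no earlier study of its effect on the three costs above.

\textit{New question and strategy}.
Suppose that $\Omega_k\to\Omega$.
How fast must $J(\Omega_k)$ tend to zero for $\Omega$ to be a solution?
The question is suggested by the form of \eqref{eq:ccbm}, which is a homogeneous Robin condition with the matrix $i\,n\otimes n$.
The state becomes real when the eigenvalues of such a matrix tend to zero, and also when some of them tend to infinity.
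A corrugation that multiplies the area by a large factor $\mu$ can produce a normal eigenvalue $1/\mu$ and tangential eigenvalues of order $\mu$.
It therefore lowers the cost wherever the boundary is placed.
To show that nothing does better, we combine an exact identity for the residual in \eqref{eq:fsp} with estimates that do not depend on the roughness of the domain.

\textit{Contributions to the literature}.
Write $P(\Omega)$ for the area of $\Sigma$.
We assume that the data and the limit domain are smooth, and that the domains converge in the sense of \eqref{eq:conv} below.
\begin{itemize}
\item Every such $\Omega$ is the limit of a smooth minimizing sequence with $J=O(P^{-2})$. Thus $\inf J=0$ whether or not the free surface problem is solvable.
\item If $J=o(P^{-2})$ along any sequence of Lipschitz domains, the limit is a solution. The underlying inequality is quartic in the residual (Theorem \ref{thm:main}). Examples show that its constant and exponent are optimal.
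\item The critical powers of $P$ for $J_D$ and $J_{KV}$ are at most $1$ and $0$, and we compute the corresponding relaxed functionals exactly. The power $1$ cannot be lowered (Theorem \ref{thm:classical}).
\item The bounded matrix fields $M$ that arise by averaging $n\otimes n$ are exactly those with $M\geqslant0$ and $(\tr M)M\geqslant n\otimes n$ (Proposition \ref{prop:closure}).
\end{itemize}

Section \ref{sec:setting} fixes the setting and states the results.
The upper bounds are proved in Section \ref{sec:upper} and the lower bounds in Section \ref{sec:lower}.
Section \ref{sec:examples} contains the examples and Section \ref{sec:end} concludes.
Two auxiliary lemmas are proved in Appendix \ref{app}.

\section{CCBM on converging domains}\label{sec:setting}

\subsection{Setting and notations}
Throughout, $A$ is a bounded domain with connected $C^\infty$ boundary $\Gamma$, and $f\in C^\infty(\R^d)^d$ and $g\in C^\infty(\Gamma)^d$ are real.
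A domain $\Omega=B\setminus\overline A$ is \emph{admissible} if $B\supset\overline A$ is a bounded Lipschitz domain, of any topology.
It is \emph{smooth} if, in addition, $\Sigma$ is connected and of class $C^\infty$.
The subscript $\tau$ denotes the tangential part of a vector.

The weak form of \eqref{eq:stokes}, \eqref{eq:ccbm} asks for $(u,p)\in H^1\times L^2$ with $u=g$ on $\Gamma$, $\dive u=0$, and
\begin{equation}\label{eq:weak}
\int_\Omega\big(\alpha\nabla u:\nabla\overline\varphi-p\dive\overline\varphi\big)\,dx+i\int_\Sigma(u\cdot n)(\overline\varphi\cdot n)\,d\sigma=\int_\Omega f\cdot\overline\varphi\,dx
\end{equation}
for all $\varphi\in H^1$ vanishing on $\Gamma$.
It is well posed, because the real part of the velocity form is coercive and the divergence maps the test space onto $L^2$; see \cite[Section 2.2]{RN}.

We use two standard facts on a smooth $\Omega$.
First, the Stokes system with the velocity given on $\Gamma$, and with either $\ts$ or the pair $(u_\tau,\ts\cdot n)$ given on $\Sigma$, has a unique solution.
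This solution is smooth up to the boundary if the data are smooth, by elliptic regularity \cite{ADN}.
Second, a smooth divergence-free field on $\overline\Omega$ has a smooth divergence-free extension across $\Sigma$.
Indeed, in a collar of $\Sigma$ the associated closed $(d-1)$-form is the pullback of a form on $\Sigma$ plus an exact form, and one extends the primitive.

Let $\Omega$ be smooth and $\Omega_k$ admissible. We write $\Omega_k\to\Omega$ if
\begin{equation}\label{eq:conv}
\mathsf d(\Omega_k,\Omega):=\sup\{\dist(x,\Sigma):x\in\Omega_k\triangle\Omega\}\to0,
\end{equation}
with $\sup\emptyset=0$.
No bound on the Lipschitz constants or the perimeters is implied.
The \emph{relaxation} of a functional $F$ is
\[
F_*(\Omega)=\inf\Big\{\liminf_{k\to\infty}F(\Omega_k):\ \Omega_k\to\Omega\Big\}.
\]

A smooth $\Omega$ is a solution if and only if $\rho:=u_N\cdot n$ vanishes on $\Sigma$.
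For real $\phi\in C^\infty(\Sigma)$, let $z_\phi$ be the Stokes velocity with zero force, $z_\phi=0$ on $\Gamma$, and $\ts=\phi n$ on $\Sigma$.
We measure the residual by
\[
\Res=\sup\Big\{\int_\Sigma\phi\rho\,d\sigma:\ \phi^2+|z_\phi|^2\leqslant1\text{ on }\Sigma\Big\}.
\]
This is a norm of $\rho$, as one sees by taking for $\phi$ a small multiple of $\rho$.
The size of the data is measured by
\[
K^2=\inf\Big\{\|f+\alpha\Delta G-\nabla\pi\|_{L^2(\Omega)}^2+\|\dive G\|_{L^2(\Omega)}^2\Big\},
\]
where $G$ and $\pi$ are real, smooth on $\overline\Omega$, vanish near $\Sigma$, and $G=g$ on $\Gamma$.
For example, $K\leqslant\|f\|_{L^2(\Omega)}$ if $g=0$.

\subsection{Main results}

\begin{theorem}\label{thm:main}
Let $\Omega$ be smooth.
\begin{enumerate}
\item[(i)] For every $\mu\geqslant1$ there are smooth $\Omega_k\to\Omega$ with $|\Omega_k|=|\Omega|$ such that
\[
P(\Omega_k)\to\mu P(\Omega),\qquad \lim_{k\to\infty}J(\Omega_k)\leqslant C\mu^{-2},
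\]
where $C$ is independent of $\mu$.
Their free boundaries are graphs $\{x+\eta_k(x)n(x):x\in\Sigma\}$ with $\eta_k\to0$ in $C^{0,\gamma}$ for every $\gamma<1$.
In particular, $(P^\theta J)_*(\Omega)=0$ for $0\leqslant\theta<2$.
\item[(ii)] We have
\begin{equation}\label{eq:quartic}
\Res^4\leqslant2K^2\,(P^2J)_*(\Omega).
\end{equation}
In particular, if $\Omega_k\to\Omega$ and $P(\Omega_k)^2J(\Omega_k)\to0$, then $\Omega$ is a solution.
\item[(iii)] There are smooth $\Omega_k\to\Omega$ with $|\Omega_k|=|\Omega|$, $P(\Omega_k)\to2P(\Omega)$ and
\[
\lim_{k\to\infty}J(\Omega_k)\leqslant C_0\int_{\Sigma\cap\{u_N\neq0\}}\frac{\rho^4}{|u_N|^2}\,d\sigma,
\]
where $C_0$ depends only on $\Omega$ and $\alpha$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:classical}
Let $\Omega$ be smooth.
\begin{enumerate}
\item[(i)] $(P^\theta J_D)_*(\Omega)=0$ for $0\leqslant\theta<1$, and $(PJ_D)_*(\Omega)=\frac12\|\rho\|_{L^1(\Sigma)}^2$.
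\item[(ii)] If $\int_\Gamma g\cdot n\,d\sigma=0$, then $(J_{KV})_*(\Omega)=J_{KV}(\Omega)$.
\end{enumerate}
\end{theorem}

All upper bounds are obtained with domains diffeomorphic to $\Omega$, so fixing the topology does not change these statements.

\begin{corollary}\label{cor}
\begin{enumerate}
\item[(i)] The infimum of $J$ over smooth domains is zero, with or without a volume constraint. A smooth local minimizer of $J$ with respect to $\mathsf d$ is a solution.
\item[(ii)] Let $\Omega$ be smooth and not a solution. There are $\eps_0,c,C>0$ such that, for $0<\eps\leqslant\eps_0$, $L\geqslant P(\Omega)$ and $0<\beta\leqslant1$,
\[
cL^{-2}\leqslant\inf_{P\leqslant L}J\leqslant CL^{-2},\qquad
c\beta^{2/3}\leqslant\inf(J+\beta P)\leqslant C\beta^{2/3}.
\]
The infima are taken over admissible $\Omega'$ with $\mathsf d(\Omega',\Omega)\leqslant\eps$.
\end{enumerate}
\end{corollary}

\begin{proof}
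Part (i) follows from Theorem \ref{thm:main}(i).
In part (ii), \eqref{eq:quartic} gives $(P^2J)_*(\Omega)>0$.
Hence $P^2J\geqslant c$ on some neighborhood $\{\mathsf d\leqslant\eps_0\}$, which implies both lower bounds.
For the first upper bound, use Theorem \ref{thm:main}(i) with $\mu$ slightly below $L/P(\Omega)$, or $\Omega$ itself if $L=P(\Omega)$.
For the second, take $L=P(\Omega)\beta^{-1/3}$.
\end{proof}

\section{Computation of the upper bounds}\label{sec:upper}

\subsection{The effective Robin conditions}
Fix a smooth $\Omega$.
For a real symmetric matrix field $M\geqslant0$ in $L^\infty(\Sigma)$, let $(u^M,p^M)$ solve \eqref{eq:stokes} with
\[
\ts(u^M,p^M)+iMu^M=0\quad\text{on }\Sigma,\qquad\text{and set}\quad
J[M]=\frac12\int_\Omega\big(|u^M_i|^2+|p^M_i|^2\big)\,dx .
\]
This problem is well posed for the same reasons as \eqref{eq:weak}.
Its stability constant depends only on $\Omega$, $\alpha$ and a bound for $\|M\|_\infty$.

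\begin{proposition}\label{prop:closure}
Let $M\geqslant0$ be as above and suppose that
\begin{equation}\label{eq:adm}
(\tr M)\,M\geqslant n\otimes n\qquad\text{a.e. on }\Sigma .
\end{equation}
Then there are smooth $\Omega_k\to\Omega$, diffeomorphic to $\Omega$ and of the same volume, whose states converge to $u^M$ in $H^1_{\rm loc}(\Omega)$ and for which
\begin{equation}\label{eq:limits}
P(\Omega_k)\to\int_\Sigma\tr M\,d\sigma,\quad J(\Omega_k)\to J[M],\quad J_D(\Omega_k)\to\frac12\int_\Sigma Mu_N\cdot u_N\,d\sigma .
\end{equation}
If $Mn=n/\tr M$ a.e., the free boundaries can be taken to be normal graphs over $\Sigma$ which tend to zero in $C^{0,\gamma}$ for every $\gamma<1$.

Conversely, if $\Omega_k\to\Omega$ and the measures $n\otimes n\,d\sigma$ on $\Sigma_k$ converge weakly to $M\,d\sigma$ on $\Sigma$, then $M\geqslant0$ and \eqref{eq:adm} holds.
\end{proposition}

The proof needs one lemma.
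Put $\Phi(N)=N\otimes N/|N|$, which is a Lipschitz function of $N\in\R^d$.

\begin{lemma}\label{lem:hom}
\begin{enumerate}
\item[(a)] If $0\leqslant M_j\to M$ weakly-$*$ in $L^\infty(\Sigma)$, then $(u^{M_j},p^{M_j})\to(u^M,p^M)$ in $H^1\times L^2$.
\item[(b)] Let $V$ be a smooth field on $\Sigma$ with $V\cdot n=1$.
Let $\eta_\eps\in C^\infty(\Sigma)$ tend to zero uniformly, with uniformly bounded gradients, and put
\[
N_\eps=(1+V\cdot\nabla_\Sigma\eta_\eps)\,n-\nabla_\Sigma\eta_\eps .
\]
Suppose that $\Phi(N_\eps)\to M$ weakly-$*$.
Then the domains $\Omega_\eps$ with free boundaries $\{x+\eta_\eps(x)V(x):x\in\Sigma\}$ satisfy \eqref{eq:limits}, and their states converge to $u^M$ in $H^1_{\rm loc}(\Omega)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Insert $(u^M,p^M)$ into the problem for $M_j$.
The residual $i(M_j-M)u^M$ tends to zero weakly in $L^2(\Sigma)$, hence strongly in $H^{-1/2}(\Sigma)$.
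The claim follows from uniform stability.

(b) Let $\delta=2\|\eta_\eps\|_\infty+\eps$. Define $T_\eps:\Omega\to\Omega_\eps$ by
\[
T_\eps(x+tV(x))=x+\big(t+(1+t/\delta)\eta_\eps(x)\big)V(x),\qquad x\in\Sigma,\quad -\delta\leqslant t\leqslant0,
\]
and by the identity outside this layer, which we call $L_\eps$.
The maps $T_\eps$ are uniformly bi-Lipschitz, so the $\Omega_\eps$ are John domains with uniform constants.
On a John domain, $\dive:H^1_0\to\{q\in L^2:\int q=0\}$ has a right inverse whose norm is controlled by the John constants and the diameter \cite{ADM,DRS}.
Adding one fixed field which vanishes near $\Gamma$ and has nonzero flux through $\Sigma$ gives a uniform inf-sup condition on all of $L^2(\Omega_\eps)$.
The Poincar\'e and trace constants are uniform as well.
Thus the problems \eqref{eq:weak} on $\Omega_\eps$, pulled back to $\Omega$, are uniformly stable.

Their volume coefficients are bounded and are unchanged outside $L_\eps$.
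The vector area element of $x\mapsto x+\eta_\eps V$ is
\[
\operatorname{cof}(I+V\otimes\nabla_\Sigma\eta_\eps)\,n+O(\|\eta_\eps\|_\infty)=N_\eps+o(1).
\]
Hence the boundary term is $i\int_\Sigma M_\eps u\cdot\overline\varphi\,d\sigma$ with $M_\eps=\Phi(N_\eps)+o(1)$, and $P(\Omega_\eps)=\int_\Sigma\tr M_\eps\,d\sigma$.
The residual of $(u^M,p^M)$ in the pulled-back system has dual norm at most
\[
C\Big(\|\nabla u^M\|_{L^2(L_\eps)}+\|p^M\|_{L^2(L_\eps)}+|L_\eps|^{1/2}+\|(M_\eps-M)u^M\|_{H^{-1/2}(\Sigma)}\Big)\to0 .
\]
So the pulled-back states converge to $(u^M,p^M)$ in $H^1\times L^2$, and $J(\Omega_\eps)\to J[M]$.
The same argument without the boundary term gives $u_N(\Omega_\eps)\circ T_\eps\to u_N$ in $H^1$.
This yields the limit of $J_D$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:closure}]
Call $M$ \emph{attainable} if a sequence as in the first assertion exists.
By Lemma \ref{lem:hom}(a) and a diagonal argument, the weak-$*$ limit of a sequence of attainable fields is attainable.
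The same is true if normal graphs are required.

\textit{Step 1: reduction to rank one.}
Let $\mu=\tr M$. By \eqref{eq:adm} we have $\mu\geqslant1$ and
\[
M=\mu^{-1}n\otimes n+(\mu-\mu^{-1})\sum_l\beta_l\,b_l\otimes b_l,
\]
with measurable unit vectors $b_l$ and weights $\beta_l\geqslant0$ of sum one.
If $Mn=n/\mu$, the $b_l$ can be chosen tangential.
Take partitions of $\Sigma$ whose indicator functions converge weakly-$*$ to the $\beta_l$.
We see that it suffices to treat
\begin{equation}\label{eq:rankone}
M=\mu^{-1}n\otimes n+(\mu-\mu^{-1})\,b\otimes b,\qquad |b|=1 .
\end{equation}
After a uniformly small change of $b$, we may assume that $|b_\tau|$ is bounded below.

\textit{Step 2: two facets.}
Let $\kappa>0$ be small.
By the theorems of Lebesgue and Vitali, there are finitely many disjoint closed geodesic discs $D_j$, of radius less than $\kappa$, which cover $\Sigma$ up to area $\kappa$ and have the following property.
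If $\mu_j,b_j,n_j$ denote the values at the center, the mean of $|\mu-\mu_j|+|b-b_j|$ over $D_j$ is less than $\kappa$.
For small $\kappa$, the vector $b_j$ is nowhere parallel to $n$ on $D_j$.

The equation $|n_j+sb_j|=\mu_j$, that is,
\[
s^2+2s\,n_j\cdot b_j=\mu_j^2-1,
\]
has roots $s_-\leqslant0\leqslant s_+$ with $|s_\pm|\leqslant\mu_j+1$.
Let $h_j$ be a $1$-periodic piecewise linear function with slopes in $\{s_-,s_+\}$.
Then $h_j'$ has mean zero, so by the equation $(h_j')^2$ has mean $\mu_j^2-1$. Consequently,
\begin{equation}\label{eq:mean}
\int_0^1\Phi\big(n_j+h_j'(y)b_j\big)\,dy=\mu_j^{-1}n_j\otimes n_j+(\mu_j-\mu_j^{-1})\,b_j\otimes b_j .
\end{equation}
We now mollify $h_j$, changing this integral by less than $\kappa$.

\textit{Step 3: the surfaces.}
Choose a smooth $V$ with $V\cdot n=1$ on $\Sigma$ and
\[
V=\frac{n-(n\cdot b_j)b_j}{1-(n\cdot b_j)^2}\quad\text{on }D_j,\qquad\text{so that }V\cdot b_j=0\text{ there}.
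\]
Let $\chi_j$ be cutoffs with values in $[0,1]$, supported in $D_j$ and equal to one except on a fraction $\kappa$ of $D_j$. Set
\[
\eta_\eps(x)=c_\eps-\eps\sum_j\chi_j(x)\,h_j(b_j\cdot x/\eps),
\]
where the constant $c_\eps=O(\eps)$ is chosen to preserve the volume.
Since $V\cdot(b_j)_\tau=-b_j\cdot n$ on $D_j$, we get
\[
N_\eps=n+\sum_j\chi_j\,h_j'(b_j\cdot x/\eps)\,b_j+O(\eps).
\]
The function $x\mapsto b_j\cdot x$ has no critical point on $D_j$.
Hence $\Phi(N_\eps)$ converges weakly-$*$ to the field $M^\kappa$ which equals $\int_0^1\Phi(n+\chi_jh_j'(y)b_j)\,dy$ on $D_j$ and $n\otimes n$ elsewhere.
This field is attainable by Lemma \ref{lem:hom}(b).
The $M^\kappa$ are uniformly bounded, and by \eqref{eq:mean} they converge to \eqref{eq:rankone} in $L^1$ as $\kappa\to0$.
So $M$ is attainable.

If $b$ is tangential, take $V=n$ instead.
Then $b_j$ is replaced in $N_\eps$ by $(b_j)_\tau=b_j+O(\kappa)$, and the conclusion is the same.
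For fixed $\kappa$ we have $\|\eta_\eps\|_{C^{0,\gamma}}=O(\eps^{1-\gamma})$, so the diagonal sequence can be chosen to converge in all these norms.

\textit{Step 4: the converse.}
By the divergence theorem, the measures $n\,d\sigma$ on $\Sigma_k$ converge to $n\,d\sigma$ on $\Sigma$.
For constant $\xi\in\R^d$ and $s\in\R$, pass to the limit in $(\xi\cdot n-s)^2d\sigma\geqslant0$.
This gives $M\xi\cdot\xi-2s\,\xi\cdot n+s^2\tr M\geqslant0$, which implies $M\geqslant0$ and \eqref{eq:adm}.
\end{proof}

The algebra in Steps 1 and 2 is the solution of the quadratic moment problem on a sphere, and is known in that context; compare \cite{SZ}.

\subsection{Three choices of the matrix}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
For a constant $\mu\geqslant1$, take
\[
M_\mu=\frac1\mu\,n\otimes n+\frac{\mu-\mu^{-1}}{d-1}\,(I-n\otimes n).
\]
It has trace $\mu$, satisfies \eqref{eq:adm}, and $M_\mu n=n/\mu$.
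By Proposition \ref{prop:closure} it remains to prove $J[M_\mu]\leqslant C\mu^{-2}$.
Uniform stability covers $\mu\leqslant2$, so let $\mu\geqslant2$.

Let $(w_0,q_0)$ solve \eqref{eq:stokes}, and let $(w_1,q_1)$ solve \eqref{eq:stokes} with $f=0$, $g=0$, under the following conditions on $\Sigma$, where $\ts_l=\ts(w_l,q_l)$:
\begin{equation}\label{eq:w}
(w_0)_\tau=0,\quad \ts_0\cdot n=0;\qquad
(w_1)_\tau=(d-1)(\ts_0)_\tau,\quad \ts_1\cdot n=-w_0\cdot n .
\end{equation}
Both pairs are real and smooth. The remainder
\[
(e,q)=(u^{M_\mu},p^{M_\mu})-(w_0,q_0)-\frac i\mu(w_1,q_1)
\]
solves \eqref{eq:stokes} with zero data, and \eqref{eq:w} gives
\[
\ts(e,q)+iM_\mu e=\mu^{-2}(w_1\cdot n)\,n-\mu^{-2}(\ts_0)_\tau-i\mu^{-1}(\ts_1)_\tau\qquad\text{on }\Sigma .
\]
Test with $e$ and add the real and imaginary parts to obtain
\[
\|\nabla e\|_{L^2(\Omega)}^2+\mu\|e_\tau\|_{L^2(\Sigma)}^2\leqslant C\mu^{-2}\|e\cdot n\|_{L^2(\Sigma)}+C\mu^{-1}\|e_\tau\|_{L^2(\Sigma)} .
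\]
By the trace and Young inequalities, $\|e\|_{H^1}\leqslant C\mu^{-3/2}$.
The divergence maps the test fields with $\varphi_\tau=0$ on $\Sigma$ onto $L^2(\Omega)$, and these fields do not see the large part of $M_\mu$.
Testing with them gives $\|q\|_{L^2}\leqslant C\mu^{-3/2}$.
Taking imaginary parts, we conclude that
\[
\mu^2J[M_\mu]=\frac12\int_\Omega\big(|w_1|^2+q_1^2\big)\,dx+O(\mu^{-1/2}).\qedhere
\]
\end{proof}

\begin{remark}
Letting $\mu\to\infty$ along a diagonal gives a minimizing sequence whose velocities converge locally to $w_0$.
This flow has no tangential velocity on $\Sigma$ and is allowed to cross $\Sigma$.
So even if $\Omega$ is a solution, a minimizing sequence converging to it can carry the wrong flow, unless the true velocity vanishes on $\Sigma$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:main}(iii)]
Choose measurable orthonormal fields $a_1,a_2$ on $\Sigma$ with $u_N=|u_N|a_1$ and $n=n_1a_1+n_2a_2$. Put
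\[
\lambda=\tfrac23n_1^2,\qquad M=\lambda\,a_1\otimes a_1+(2-\lambda)\,a_2\otimes a_2 .
\]
Then $\tr M=2$. Since $2-\lambda\geqslant2n_2^2$, the Cauchy--Schwarz inequality gives
\[
(n\cdot\xi)^2\leqslant\Big(\frac32+\frac{n_2^2}{2-\lambda}\Big)M\xi\cdot\xi\leqslant2M\xi\cdot\xi,
\]
so \eqref{eq:adm} holds.
The pair $(u^M-u_N,p^M-p_N)$ solves the Robin problem for $M$ with $f=0$, $g=0$ and boundary datum $-iMu_N$.
As $(u_N,p_N)$ is real and $0\leqslant M\leqslant2I$, we get $J[M]\leqslant C\|Mu_N\|^2_{L^2(\Sigma)}$ with $C=C(\Omega,\alpha)$.
Finally, $|Mu_N|=\frac23\rho^2/|u_N|$ where $u_N\neq0$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:classical}]
In \eqref{eq:rankone}, take $b\perp u_N$ and $\mu=1+s|\rho|$ with $s>0$.
Proposition \ref{prop:closure} provides a sequence with
\[
P\to P(\Omega)+s\|\rho\|_{L^1},\qquad
J_D\to\frac12\int_\Sigma\frac{\rho^2}{1+s|\rho|}\,d\sigma\leqslant\frac{\|\rho\|_{L^1}}{2s}.
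\]
Now let $s\to\infty$. For $J_{KV}$, use the constant sequence.
\end{proof}

\section{Computation of the lower bounds}\label{sec:lower}

The next proposition completes the proofs of Theorems \ref{thm:main} and \ref{thm:classical}.

\begin{proposition}\label{prop:lower}
Let $\Omega$ be smooth and $\Omega_k\to\Omega$. Each of the following holds whenever the limit in it exists and is finite:
\begin{enumerate}
\item[(a)] $\Res^4\leqslant2K^2\lim P(\Omega_k)^2J(\Omega_k)$;
\item[(b)] $\|\rho\|_{L^1(\Sigma)}^2\leqslant2\lim P(\Omega_k)J_D(\Omega_k)$;
\item[(c)] $J_{KV}(\Omega)\leqslant\lim J_{KV}(\Omega_k)$, provided that $\int_\Gamma g\cdot n\,d\sigma=0$.
\end{enumerate}
\end{proposition}

The difficulty is that the Poincar\'e, trace and inf-sup constants of $\Omega_k$ may all degenerate.
Three lemmas take their place.
To read the first, note that the real part of \eqref{eq:ccbm} gives
\[
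|u\cdot n|^2=|\ts(u_r,p_r)|^2+(u_r\cdot n)^2 .
\]
Thus $|u\cdot n|$ is the full residual of $(u_r,p_r)$ in \eqref{eq:fsp}.

\begin{lemma}\label{lem:identity}
Let $\Omega$ be admissible and let $(u,p)$ solve \eqref{eq:weak}.
Let $G$ and $\pi$ be real, smooth on $\overline\Omega$ and zero near $\Sigma$, with $G=g$ on $\Gamma$. Then
\[
\int_\Sigma|u\cdot n|^2\,d\sigma=-\int_\Omega\big((f+\alpha\Delta G-\nabla\pi)\cdot u_i+p_i\dive G\big)\,dx .
\]
\end{lemma}

\begin{proof}
The imaginary part of \eqref{eq:weak} with $\varphi=u-G$ reads
\[
\int_\Sigma|u\cdot n|^2\,d\sigma=\int_\Omega\big(\alpha\nabla u_i:\nabla G-p_i\dive G-f\cdot u_i\big)\,dx .
\]
Since $u_i=0$ on $\Gamma$ and $\dive u_i=0$, we have $\int\nabla u_i:\nabla G=-\int u_i\cdot\Delta G$ and $\int u_i\cdot\nabla\pi=0$.
\end{proof}

The second lemma is a version for vector fields of F\'ary's inequality between the length and the total curvature of a curve.
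Its proof adapts Chakerian's integration by parts \cite{Chakerian}.

\begin{lemma}\label{lem:fary}
Let $D\subset\{|x|<R\}$ be a Lipschitz domain and let $v\in H^1(D;\R^d)$ be divergence-free. Then
\[
\int_D|v|\,dx\leqslant R\int_D|\nabla v|\,dx+R\int_{\partial D}|v\cdot n|\,d\sigma .
\]
\end{lemma}

The third lemma passes to the limit in normal traces.
It uses the projection $\Pi_\lambda$ of $\R^d$ onto the closed ball of radius $\lambda$, which preserves directions.

\begin{lemma}\label{lem:compact}
Let $\Omega$ be smooth and $\Omega_k\to\Omega$.
Let $v_k\in H^1(\Omega_k;\R^d)$ be divergence-free, with $v_k=g$ on $\Gamma$ and $\|\nabla v_k\|_{L^2(\Omega_k)}$ bounded.
Then there is a divergence-free $v\in H^1(\Omega;\R^d)$ with $v=g$ on $\Gamma$ such that, along a subsequence, $1_{\Omega_k}\nabla v_k\rightharpoonup1_\Omega\nabla v$ in $L^2(\R^d)$ and
\[
\int_{\Sigma_k}\phi\,\Pi_\lambda(v_k)\cdot n\,d\sigma\to\int_\Sigma\phi\,\Pi_\lambda(v)\cdot n\,d\sigma
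\qquad\text{for all }\lambda>0,\ \phi\in C^\infty(\R^d).
\]
\end{lemma}

Lemmas \ref{lem:fary} and \ref{lem:compact} are proved in Appendix \ref{app}.

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Let $u_k$ be one of the three states on $\Omega_k$, of the same kind for all $k$. Put
\[
v_k=\Re u_k,\qquad r_k=\int_{\Sigma_k}|u_k\cdot n|\,d\sigma .
\]

\textit{Step 1: an a priori bound.} We claim that
\begin{equation}\label{eq:apriori}
\|\nabla u_k\|^2_{L^2(\Omega_k)}\leqslant C(1+r_k).
\end{equation}
Let $W$ be a smooth divergence-free extension of $u_N(\Omega)$ across $\Sigma$.
If $u_k=u_D(\Omega_k)$, let $W$ instead be a divergence-free $H^1$ extension of $g$ supported near $\Gamma$.
For large $k$ we may test with $u_k-W$. The real part of the result is
\[
\alpha\|\nabla u_k\|_{L^2}^2=\int_{\Omega_k}\big(\alpha\nabla v_k:\nabla W+f\cdot(v_k-W)\big)\,dx-\int_{\Sigma_k}(\Im u_k\cdot n)(W\cdot n)\,d\sigma .
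\]
By Lemma \ref{lem:fary}, $\|v_k\|_{L^1}\leqslant C(1+r_k+\|\nabla u_k\|_{L^2})$.
The right-hand side is therefore at most $C(1+r_k+\|\nabla u_k\|_{L^2})$, and \eqref{eq:apriori} follows.

\textit{Step 2: the normal trace of the limit.}
Let $u_k$ be the CCBM state or $u_N(\Omega_k)$, and suppose that $\|\nabla u_k\|_{L^2}$ is bounded.
Let $v$ be given by Lemma \ref{lem:compact}.
Fix $\phi\in C^\infty(\Sigma)$.
Extend $\phi$ smoothly, and extend $z=z_\phi$ across $\Sigma$ as a smooth divergence-free field.
Testing the equation on $\Omega_k$ with $z$ eliminates the pressure and gives
\[
\int_{\Omega_k}(\alpha\nabla v_k:\nabla z-f\cdot z)\,dx=\int_{\Sigma_k}(\Im u_k\cdot n)(z\cdot n)\,d\sigma .
\]
By the equations for $u_N$ and $z_\phi$ on $\Omega$, the left-hand side tends to
\[
\alpha\int_\Omega\nabla(v-u_N):\nabla z\,dx=\int_\Sigma\phi\,(v\cdot n-\rho)\,d\sigma .
\]
Combining this with Lemma \ref{lem:compact}, we obtain
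\begin{equation}\label{eq:key}
\int_\Sigma\phi\rho\,d\sigma=\lim_{\lambda\to\infty}\lim_{k\to\infty}\int_{\Sigma_k}\big(\phi\,\Pi_\lambda(v_k)\cdot n-(z\cdot n)(\Im u_k\cdot n)\big)\,d\sigma .
\end{equation}
If $u_k=u_N(\Omega_k)$, then $\Im u_k=0$, and the same computation shows that $v\cdot n=\rho$.

\textit{Step 3: proof of (a).}
A pair $(G,\pi)$ from the definition of $K$, extended by zero, can be used in Lemma \ref{lem:identity} on $\Omega_k$ for large $k$.
Apply the Cauchy--Schwarz inequality on $\Sigma_k$ and on $\Omega_k$, let $k\to\infty$, and take the infimum over $(G,\pi)$. This gives
\[
\limsup_{k\to\infty}r_k^2\leqslant K\lim_{k\to\infty}P(\Omega_k)\sqrt{2J(\Omega_k)} .
\]
In particular $r_k$ is bounded, so Step 2 applies by \eqref{eq:apriori}.
Since $|\Pi_\lambda(v_k)\cdot n|\leqslant|v_k\cdot n|$, the integrand in \eqref{eq:key} is at most $(\phi^2+|z|^2)^{1/2}|u_k\cdot n|$.
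The surfaces $\Sigma_k$ lie in shrinking neighborhoods of $\Sigma$.
Hence $\Res\leqslant\limsup r_k$, and (a) follows.

\textit{Step 4: proof of (b).}
Take $u_k=u_N(\Omega_k)$.
Then $r_k^2\leqslant2P(\Omega_k)J_D(\Omega_k)$ is bounded, and Step 2 applies again.
Using \eqref{eq:key} with $|\phi|\leqslant1$, we get $\|\rho\|_{L^1}\leqslant\limsup r_k$.

\textit{Step 5: proof of (c).}
For $u_D(\Omega_k)$ we have $r_k=0$, so these fields have bounded gradients by \eqref{eq:apriori}.
Since $J_{KV}(\Omega_k)$ is bounded, so do the fields $u_N(\Omega_k)$.
Let $v'$ and $v$ be their respective limits.
Then $v'\cdot n=0$ by Lemma \ref{lem:compact}, and $v\cdot n=\rho$ by Step 2.
The field $(v-v')-(u_N-u_D)$ is thus divergence-free, zero on $\Gamma$ and tangential on $\Sigma$.
By the weak equations, $u_N-u_D$ is orthogonal to all such fields in the Dirichlet inner product. Therefore
\[
2J_{KV}(\Omega)\leqslant\|\nabla(v-v')\|^2_{L^2(\Omega)}\leqslant2\lim_{k\to\infty}J_{KV}(\Omega_k).\qedhere
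\]
\end{proof}

\section{Examples}\label{sec:examples}

In this section $A$ is the ball of radius $a$ centered at the origin.

\subsection{Central and uniform gravity}
The experiments in \cite{RN} use $f=-10x$ and $g=0$.
At a solution, $\alpha\|\nabla u\|_{L^2}^2=\int f\cdot u=0$.
So $p$ is a constant minus $5|x|^2$, and $\Sigma$ is a sphere centered at the origin.
By Theorem \ref{thm:main}(i), every smooth domain is nevertheless the limit of a minimizing sequence.
This includes the domain bounded by the ellipse that is used there as the initial guess.

Now let $f=-e_d$ and $g=0$.
Consider all admissible $\Omega\subset\{|x|<R\}$ of a fixed volume $m$, where $0<m<|\{a<|x|<R\}|$.
We claim that over this whole class
\begin{equation}\label{eq:global}
cL^{-2}\leqslant\inf_{P\leqslant L}J\leqslant CL^{-2}\qquad\text{for large }L .
\end{equation}
Thus the class contains no solution, although $\inf J=0$.
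The upper bound follows from Theorem \ref{thm:main}(i) for the concentric shell of volume $m$.

For the lower bound, let $r=\int_\Sigma|u\cdot n|\,d\sigma$.
Lemma \ref{lem:identity} with $G=0$ and $\pi=0$ gives $r^4\leqslant2mP^2J$. Moreover,
\[
\alpha\|\nabla u\|_{L^2}^2=\int_\Omega f\cdot u_r\,dx=-\int_\Sigma x_d\,u_r\cdot n\,d\sigma\leqslant Rr .
\]
The field
\[
z=(|x|-a)^2e_d+\frac{2|x|(|x|-a)}{d-1}\Big(e_d-\frac{x_d\,x}{|x|^2}\Big)
\]
is divergence-free, vanishes on $\Gamma$, and satisfies $z\cdot e_d\geqslant(|x|-a)^2$.
Testing \eqref{eq:weak} with it gives
\[
0<c(m)\leqslant\int_\Omega z\cdot e_d\,dx\leqslant C(r^{1/2}+r).
\]
So $r$ is bounded below, and \eqref{eq:global} follows.

\subsection{Optimality of the constant}
Let $\Omega$ be a concentric shell and $f=0$.
Let $g$ be the trace of the source flow $u=Qx/(|\mathbb S^{d-1}||x|^d)$ with flux $Q\neq0$.
The CCBM state consists of this real velocity and a constant pressure with $p_i=Q/P$.
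Hence $P^2J=\frac12Q^2|\Omega|$.

For $\phi=\pm1$ we have $z_\phi=0$, so $\Res\geqslant|Q|$.
To estimate $K$, take $G=\chi(|x|)u$ with $\chi(a)=1$ and $\chi=0$ near $\Sigma$, and take $\pi=\alpha\dive G$.
Since $G$ is a gradient, $\alpha\Delta G=\nabla\pi$.
We can choose $\chi$ so that $\dive G$ is arbitrarily close in $L^2$ to the constant $-Q/|\Omega|$.
Thus $K^2\leqslant Q^2/|\Omega|$, and
\[
Q^4\leqslant\Res^4\leqslant2K^2(P^2J)_*\leqslant2K^2P^2J\leqslant Q^4 .
\]
So equality holds in \eqref{eq:quartic}.

\subsection{Optimality of the exponent}
Let $d=2$ and $\Omega=\{a<|x|<R\}$.
For $f_0=-10x$ and $g_0=(1+R^2/a^2)x^\perp$, this annulus is a solution, with
\[
u=(1+R^2/|x|^2)\,x^\perp,\qquad p=5(R^2-|x|^2).
\]
The velocity does not vanish on $\Sigma$.
Let $(f_1,g_1)$ be data for which $\Omega$ is not a solution, such as $(-e_2,0)$.
Consider the data $(f_0,g_0)+s(f_1,g_1)$ for small $s$.
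By linearity, $J(\Omega)$ is a positive multiple of $s^2$, and $\Res$ is a positive multiple of $|s|$.
Also $\rho=O(s)$, $K$ stays bounded, and $|u_N|$ stays bounded below on $\Sigma$.
Parts (ii) and (iii) of Theorem \ref{thm:main} give
\[
cs^4\leqslant(P^2J)_*(\Omega)\leqslant Cs^4 .
\]
The exponent in \eqref{eq:quartic} is therefore optimal.
In this example, doubling the length of the free boundary is enough to reduce the cost from second to fourth order in the residual.

\section{Conclusions and Future Work}\label{sec:end}
For smooth data and a smooth limit in the sense of \eqref{eq:conv}, each of the conditions $J_{KV}\to0$, $PJ_D\to0$ and $P^2J\to0$ certifies a solution of the free surface problem.
The powers of $P$ in the last two cannot be lowered.
For CCBM, the quantity to monitor is thus $P^2J$.
This does not conflict with the experiments in \cite{RN}.
Our corrugations are arbitrarily fine, and we do not claim that a descent method on a fixed mesh will find them.

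We have bounded $(P^2J)_*$ from both sides, but we have no formula for it in general.
It also remains to relate the wavelength of the corrugations to $\mu$, which would show on which meshes the effect becomes visible.
Finally, Lemmas \ref{lem:fary} and \ref{lem:compact} use the full velocity gradient, so the lower bounds would need a new argument for the symmetric stress tensor.

\appendix
\section{Proofs of the auxiliary lemmas}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:fary}]
For $\kappa>0$ put $e=v/(|v|^2+\kappa^2)^{1/2}$.
Then $|e|\leqslant1$ and $|(v\cdot\nabla)e|\leqslant|\nabla v|$.
The field $(x\cdot e)v$ belongs to $W^{1,1}(D)$, and since $\dive v=0$,
\[
\dive\big((x\cdot e)v\big)=e\cdot v+x\cdot(v\cdot\nabla)e .
\]
Integration gives $\int_De\cdot v\,dx\leqslant R\int_D|\nabla v|\,dx+R\int_{\partial D}|v\cdot n|\,d\sigma$.
Let $\kappa\to0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:compact}]
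For small $\delta>0$ let $\Omega^\delta=\{x\in\Omega:\dist(x,\Sigma)>\delta\}$.
For large $k$ we have $\Omega^\delta\subset\Omega_k$ and $|\Omega_k\setminus\Omega^\delta|\leqslant C\delta$.
The Poincar\'e constants of the $\Omega^\delta$ are bounded independently of $\delta$.
So a subsequence of $v_k$ converges weakly in every $H^1(\Omega^\delta)$ to some $v\in H^1(\Omega)$, with $\dive v=0$ and $v=g$ on $\Gamma$.

A function of bounded $L^2$ norm has integral $O(\delta^{1/2})$ over $\Omega_k\setminus\Omega^\delta$.
This gives the weak convergence of $1_{\Omega_k}\nabla v_k$.
For the last assertion we may assume that $\phi$ vanishes near $\Gamma$.
Because $\Pi_\lambda$ is bounded and $1$-Lipschitz, the functions $\dive(\phi\,\Pi_\lambda(v_k))$ are bounded in $L^2(\Omega_k)$.
They converge weakly to $\dive(\phi\,\Pi_\lambda(v))$ on every $\Omega^\delta$.
Hence their integrals over $\Omega_k$ converge to $\int_\Omega\dive(\phi\,\Pi_\lambda(v))\,dx$, and the divergence theorem finishes the proof.
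\end{proof}

\end{document}
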